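# Convex Surrogates From Multiple Labels: On How Many Labels Calibration Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many prediction problems, such as ranking from pairwise comparisons, admit no consistent convex surrogate with few outputs. A known remedy is to collect $K$ labels per instance and *aggregate* them. How large must $K$ be? When the best decision leads by a margin $\varepsilon$, the existing guarantee, for majority vote, is $K=O(\varepsilon^{-2})$. We show that the answer is *polylogarithmic*. For every finite loss, $O(\log\frac1\varepsilon)$ labels and two outputs suffice. The aggregator creates a *label dictatorship* in which the Bayes-optimal decision is the dictator. This rate is optimal for rankers that sort an expected aggregated label. Moreover, below a natural dimension threshold, *every* convex surrogate with $d$ outputs needs $\Omega(\log^{1/d}\frac1\varepsilon)$ labels, and in general the exponent must be of order $1/d$.

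## 1 Introduction

Surrogate risk minimization is the standard way to learn discrete decisions. One fits $d$ real outputs with a convex loss, and decodes them into a class, a set, or a ranking. With one label per instance, consistency can require many outputs. Classification with $n$ classes needs $n-1$ of them. Ranking $m$ items under pairwise disagreement needs $\binom m2$, so one score per item is not enough (Calauzènes et al., 2012; Ramaswamy and Agarwal, 2016).

Datasets often carry several labels per instance, and aggregating them helps. Duchi et al. (2013) obtained consistent rankers by letting the number $K$ of aggregated labels tend to infinity. Cheng and Duchi (2025) gave rates for majority vote under any finite loss. Their guarantee needs $K$ of order $\varepsilon^{-2}$ at margin $\varepsilon$, which is enough labels to identify the best decision for each instance separately. The impossibility results above cover only $K=1$. This leaves a basic question open: *how many labels per instance does a convex surrogate with few outputs need?*

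Our answer resembles an observation of Lukasik et al. (2025). They showed that Bayes-optimal scorers under aggregation are weighted sums, and that weights which depend on the distribution can make one label a *dictator*. In their setting this is a defect. In ours, we design weights under which the best decision dictates. The weights only need to be right *in expectation*, and this takes far fewer labels than identifying that decision.

| Surrogates | Outputs | Labels needed at margin $\varepsilon$ | Result |
|---|---|---|---|
| Mean surrogates | $2\le d<\kappa$ | $\Theta(\log\frac1\varepsilon)$ | 4.1, 5.1 |
| All convex | $2\le d<\kappa$ | $\Omega(\log^{1/d}\frac1\varepsilon)$ and $O(\log\frac1\varepsilon)$ | 4.1, 5.3 |
| All convex, Hamming loss | odd $d=\kappa-1\ge3$ | $O(\log^{2/(d-1)}\frac1\varepsilon)$ | 5.4 |
| All convex | $1=d<\kappa$ | $\Omega(\varepsilon^{-1/3})$ | 5.5 |

*Table 1: Labels per instance needed for calibration. Here $\kappa$ is the tie rank of the loss (Definition 2.1), and mean surrogates regress on an aggregated label (Definition 3.2). In every row, the earlier upper bound is $O(\varepsilon^{-2})$.*

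Our contributions are as follows (cf. Table 1).

(i) We construct an aggregator that needs $O(\log\frac1\varepsilon)$ labels for any finite loss, and give a regret bound for it (§4).

(ii) We show that this label count and the quasi-polynomial constant in the regret bound are both optimal among mean surrogates (§5.1).

(iii) We prove a polylogarithmic lower bound for all aggregators, convex losses and decoders (§5.2), and show that its exponent has the right order in $d$ (§5.3).

All results concern population risks. Asymptotic notation refers to $\varepsilon\to0$, with the loss and $d$ fixed.

## 2 Background and Notation

### 2.1 Finite losses and their ties

Let $\mathcal Y$ be a finite label set, $\mathcal A$ a set of $M\ge2$ decisions, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ a loss. We assume that the vectors $\ell_a=\ell(a,\cdot)$ are distinct. For a distribution $p$ on $\mathcal Y$, let $r_a(p)=\langle p,\ell_a\rangle$. The *margin* $\Delta(p)$ is the gap between the two smallest of these risks, counted with multiplicity. When $\Delta(p)>0$, the optimal decision $a^*(p)$ is unique.

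**Definition 2.1 (Tie rank).** The tie rank $\kappa$ of $\ell$ is the largest affine dimension of $\{\ell_a: a\text{ minimizes }r_a(p)\}$ over distributions $p$ of full support.

In the following examples, the uniform distribution ties all decisions.

- For the zero-one loss on $n$ classes, $\kappa=n-1$.
- For the Hamming loss on $n$ bits, $\kappa=n$.
- For *pairwise disagreement*, decisions are rankings of $m$ items, and the label $(i,j)$ charges $1$ if $j$ is ranked above $i$. Here $\kappa=\binom m2$.

With one label, a convex surrogate that is calibrated at every $p$ needs $d\ge\kappa$ (Ramaswamy and Agarwal, 2016, Theorem 16). In these three examples $d=\kappa$ also suffices. We therefore focus on $d<\kappa$.

### 2.2 Label dictatorship

Lukasik et al. (2025) study AUC maximization with binary labels that have class probabilities $\eta^{(k)}$ and priors $\pi^{(k)}$. We recall two of their findings, and build on the second.

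First, the sum of the per-label AUCs is maximized by the scorer $\sum_k\eta^{(k)}/(\pi^{(k)}(1-\pi^{(k)}))$. For two deterministic labels, the one with the larger weight dictates the ranking.

Second, suppose the labels are summed into $\bar Y$, and a misordered pair costs $|\bar y-\bar y'|$. Then the optimal scorer sorts the conditional mean of $\bar Y$ (see also Uematsu and Lee, 2015).

## 3 Calibration With Multiple Labels

### 3.1 Formal setup

An instance $X$ has label distribution $\eta(X)$. Given $X$, we observe $K$ independent labels $\mathbf Y=(Y_1,\dots,Y_K)$ drawn from $\eta(X)$.

A *convex surrogate* is a function $L:\mathbb R^d\times\mathcal Y^K\to[0,\infty)$ that is convex in its first argument, together with an arbitrary decoder $\psi:\mathbb R^d\to\mathcal A$. This covers aggregation of labels as well as aggregation of losses. Write $L_p(u)=\mathbb E_{\mathbf Y\sim p^{\otimes K}}L(u,\mathbf Y)$.

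**Definition 3.1 (Calibration at margin $\varepsilon$).** The surrogate is *$\varepsilon$-calibrated* if, for every $p$ with $\Delta(p)\ge\varepsilon$,
$$\inf_{u:\,\psi(u)\ne a^*(p)}L_p(u)>\inf_uL_p(u).\tag{1}$$
Let $K^*(\varepsilon,d)$ be the least $K$ for which such a surrogate with $d$ outputs exists.

This is the usual pointwise condition for consistency, restricted to distributions with a margin. For a scorer $f$, we write $\mathrm{Reg}_L(f)$ and $\mathrm{Reg}_\ell(\psi\circ f)$ for the excess risks over the respective Bayes risks.

### 3.2 Mean surrogates

**Definition 3.2 (Mean surrogate).** A *mean surrogate* has the form $L(u,\mathbf y)=\|u-\bar Y(\mathbf y)\|^2$, where $\|\bar Y\|\le1$ and each region $\psi^{-1}(a)$ is convex.

Sorting, argmax and nearest-codeword decoding all have convex regions when ties are broken by index. The Bayes-optimal scorer is $\mu(p)=\mathbb E\bar Y$. Condition (1) says that $\mu(p)$ lies in the interior of $\psi^{-1}(a^*(p))$.

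For ranking, sorting $\mu$ also maximizes the label-aggregated AUC of §2.2, because
$$\mathbb E(\bar Y_i-\bar Y_j)_+-\mathbb E(\bar Y_j-\bar Y_i)_+=\mu_i-\mu_j.$$

## 4 Bayes-Optimal Scorers Under a Designed Dictatorship

We give each decision a codeword $c_a$, and arrange that $\mu(p)\propto\sum_aw_a(p)\,c_a$, with $w_{a^*(p)}$ much larger than all other weights combined.

### 4.1 Codewords

A *code of radius* $\rho\in(0,1]$ consists of vectors $c_a$ with $\|c_a\|\le1$ and a decoder $\psi$. The decoder has convex regions, is invariant under positive scaling, and equals $a$ on the open ball of radius $\rho$ about $c_a$. We use two codes.

- *Any loss, $d\ge2$.* Space the $c_a$ evenly on a unit circle, and decode by the largest inner product. We may take $\rho=2/M$.
- *Ranking, $d=m$.* Let $c_a$ give the score $(m-j)/m^{3/2}$ to the item in position $j$, and decode by sorting. We may take $\rho=1/(2m^{3/2})$.

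### 4.2 Weights

Let $\varepsilon\le\frac12$, $J=\lceil\log_2\frac1\varepsilon\rceil$ and $h=\lceil\log_9(4M/\rho)\rceil$. Following Newman (1964), put
$$N(z)=\prod_{j=0}^J(z+2^{-j})^{2h},\qquad S(z)=N(z)+N(-z).$$
The ratio $N/S$ approximates the indicator of $z>0$ when $\varepsilon\le|z|\le1$. We multiply such indicators and clear denominators, as Beigel et al. (1995) do for intersections of halfspaces. This gives
$$w_a=\prod_{b\ne a}N(r_b-r_a)\prod_{\{b,b'\}\not\ni a}S(r_b-r_{b'}),\tag{2}$$
where the second product is over unordered pairs of distinct decisions.

Assign each unordered pair its own block of $2h(J+1)$ labels. In the $i$-th linear factor of each $N(\pm(r_b-r_{b'}))$, replace $r_b-r_{b'}$ by $\ell(b,y)-\ell(b',y)$, where $y$ is the $i$-th label of that pair's block. By independence, this turns (2) into an unbiased estimate $\hat w_a$. The aggregated label is
$$\bar Y=\frac1{M4^K}\sum_a\hat w_a\,c_a,\qquad K=M(M-1)\,h\,(J+1).\tag{3}$$
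The estimates $\hat w_a$ can be negative, which does not affect the convexity of the squared loss.

**Theorem 4.1.** *For any finite loss and any code, (3) defines an $\varepsilon$-calibrated mean surrogate with $K=O(\log\frac1\varepsilon)$. For every data distribution and every scorer $f$,*
$$\mathrm{Reg}_\ell(\psi\circ f)\le\mathbb P\big(\Delta(\eta(X))<\varepsilon\big)+C\cdot\mathrm{Reg}_L(f),\tag{4}$$
*where $C=4M^2\rho^{-2}\,2^{(J+4)K}=\exp\big(O(\log^2\frac1\varepsilon)\big)$.*

Suppose the Tsybakov condition $\mathbb P(\Delta(\eta(X))\le\varepsilon)=O(\varepsilon^{\alpha/(1-\alpha)})$ holds for some $\alpha\in(0,1)$. With a budget of $K$ labels, the first term of (4) is then $e^{-\Omega(K)}$. The corresponding term for majority vote with three or more decisions is $O(K^{-\alpha/(2(1-\alpha^2))})$ (Cheng and Duchi, 2025). Their multiplicative constant does not grow with $K$, whereas ours does. We show next that this cost is unavoidable for mean surrogates.

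## 5 The Limits of Aggregation

### 5.1 Mean surrogates need logarithmically many labels

**Theorem 5.1.** *Let $1\le d<\kappa$. Every $\varepsilon$-calibrated mean surrogate with $d$ outputs has $K=\Omega(\log\frac1\varepsilon)$. If also $K\le\varepsilon^{-1/(2d+3)}$, then any constant $C$ for which (4) always holds satisfies $C\ge\exp\big(\Omega(\log^2\frac1\varepsilon)\big)$.*

A form of dictatorship also appears in this bound. At most scales, the sign of a polynomial of low degree is dictated by one monomial. The signs of $d$ monomials cannot single out an orthant of $\mathbb R^{d+1}$.

Subtracting the average score does not change a ranking, so sorting effectively uses $m-1$ outputs. For $m\ge3$ this is less than $\binom m2$, which gives the following.

**Corollary 5.2.** *Consider pairwise disagreement on $m\ge3$ items. For sorting an expected aggregated label to be $\varepsilon$-calibrated, $\Theta(\log\frac1\varepsilon)$ comparisons per query are necessary and sufficient.*

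### 5.2 All convex surrogates need polylogarithmically many labels

**Theorem 5.3.** *Let $1\le d<\kappa$. For all sufficiently small $\varepsilon$,*
$$K^*(\varepsilon,d)+1\ge\tfrac1{100}\big(\log\tfrac1\varepsilon\big)^{1/d}.$$

Together with Theorem 4.1, this answers our question:
$$K^*(\varepsilon,d)=\big(\log\tfrac1\varepsilon\big)^{\Theta(1)}\qquad\text{whenever }2\le d<\kappa.$$
In particular, no fixed number of labels suffices below the tie rank, even if all distributions with tied optimal decisions are excluded.

For a general surrogate the minimizer need not be a polynomial in $p$, and the decoder may be arbitrary. We use only that the first-order condition at each fixed $u$ consists of $d$ equations of degree at most $K$ in $p$. When $K$ is small, their complex solutions occupy little area on a logarithmic scale. A parity argument then forces two distributions with different optimal decisions to share a minimizer.

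### 5.3 Can fewer than logarithmically many labels suffice?

The exponent $1/d$ cannot be replaced by $1$.

**Proposition 5.4.** *Let $d\ge3$ be odd. For the Hamming loss on $d+1$ bits, $K^*(\varepsilon,d)=O\big(\log^{2/(d-1)}\frac1\varepsilon\big)$.*

The construction aggregates two *losses*, one with a much larger weight than the other. The heavy loss dictates $d-1$ of the outputs, and the last output adapts to their values. For $d\ge5$, it uses asymptotically fewer labels than any mean surrogate.

### 5.4 One output is not enough

Theorem 4.1 uses at least two outputs, and this is necessary.

**Proposition 5.5.** *If $\kappa\ge2$, then $K^*(\varepsilon,1)=\Omega(\varepsilon^{-1/3})$.*

## 6 Related Work

**Label aggregation.** The closest works are Duchi et al. (2013) and Cheng and Duchi (2025). The latter also give a ranking criterion, based on normalized win counts, for which a fixed $K$ gives exact consistency. Our construction resembles the weighted-sum scorers and the dictatorship phenomenon of Lukasik et al. (2025).

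**Surrogate dimension.** Calauzènes et al. (2012) and Ramaswamy and Agarwal (2016) give lower bounds for one label. Nueve et al. (2024) reduce the dimension for classification under low-noise assumptions. Casalaina-Martin et al. (2017) study losses with several observations. They use the facts that polynomials in $p$ have unbiased estimates and that first-order conditions are polynomial, as we do. Their lower bounds concern exact elicitation.

**Sign representation.** Beigel et al. (1995) used Newman's approximation to represent intersections of halfspaces in logarithmic degree. Sherstov (2009) proved the matching lower bound for two majorities. The first claim of Theorem 5.1 is a vector-valued analogue of that bound. A polynomial with a dominant monomial is called *lopsided* by Purbhoo (2008). Our parity lemma is in the spirit of the formula of Fu and Kane (2007), which also combines data at the fixed points of an involution on a torus.

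## 7 Conclusion and Future Work

With at least two outputs and fewer than the tie rank, the number of labels needed for convex calibration is polylogarithmic in $1/\varepsilon$. For mean surrogates it is exactly logarithmic.

We have not determined the exact exponent for general convex surrogates, which lies between $1/d$ and $1$. We have also not optimized the dependence on the loss. The count in (3) is roughly quadratic in the number of decisions, which is $m!$ for ranking.

# Appendix

## A Helper results

Products and exponentials of vectors are coordinatewise. We write $\operatorname{Log}z=(\log|z_i|)_i$, and $\mathbf 1$ for the all-ones sign vector. Besides Sard's theorem and basic properties of the Brouwer degree, we use four known facts.

- **Area bound** (Passare and Rullgård, 2004). For a nonzero bivariate polynomial, the image under $\operatorname{Log}$ of its zeros in $(\mathbb C\setminus\{0\})^2$ has area at most $\pi^2$ times the area of its Newton polygon. For degree at most $D$, this is less than $5D^2$.
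- **Bézout's inequality.** The degrees of the irreducible components of the common zero set of $d$ polynomials of degree at most $n$ sum to at most $n^d$.
- **Lovász local lemma.** Suppose finitely many events each have probability at most $q$, and each is mutually independent of all but $n$ of them, itself included. If $eqn\le1$, then with positive probability none occurs.
- **Markov's inequality.** A real polynomial $Q$ of degree at most $K$ satisfies $\max_{[0,1]}|Q'|\le2K^2\max_{[0,1]}|Q|$.

**Lemma A.1 (Hard distributions).** *Let $1\le k\le\kappa$. There are a full-support distribution $p_0$, sum-zero vectors $v_1,\dots,v_k$, and decisions $a_s$ for $s\in\{\pm1\}^k$, with $a_s\ne a_{\mathbf 1}$ whenever $s\ne\mathbf 1$, such that $p(z)=p_0+\sum_iz_iv_i$ has the following properties.*

*(a) For all $z\in\mathbb C^k$ and $y\in\mathcal Y$, $\ |p(z)_y-p_{0,y}|\le\frac12\|z\|_\infty\,p_{0,y}$.*

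*(b) For small $\varepsilon$, put*
$$T=\frac{\log(1/\varepsilon)}{2k+1},\qquad B=\prod_{i=1}^k\big[-2iT,\,-(2i-1)T\big].$$
*For every $s$ and every $t\in B$, the distribution $p(se^t)$ has optimal decision $a_s$ and margin at least $\varepsilon$.*

*Proof.* Take $p_0$ attaining $\kappa$, and let $F$ be the convex hull of its optimal loss vectors. Directions in $F$ are orthogonal to $p_0$. So every linear functional on these directions is represented by a sum-zero vector, obtained by subtracting a multiple of $p_0$. Moving $p_0$ slightly along such a vector replaces $F$ by any chosen face. We may thus assume $\dim F=k$.

Choose faces $F=F_0\supset\dots\supset F_k$ with $\dim F_i=k-i$. Choose a sum-zero $v_i$ whose minimizers over $F_{i-1}$ form $F_i$, and scale these vectors down so that (a) holds. Within the directions of $F_{i-1}$, the kernel of $v_i$ consists of the directions of $F_i$. Hence $(\langle v_i,\cdot\rangle)_i$ maps the affine hull of $F$ bijectively to $\mathbb R^k$.

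Among the decisions optimal at $p_0$, let $a_s$ be the unique lexicographic minimizer of $(s_i\langle v_i,\ell_a\rangle)_i$. Then $\ell_{a_{\mathbf 1}}\in F_k$. If $j$ is the first index with $s_j=-1$, then $\ell_{a_s}$ maximizes $v_j$ over $F_{j-1}$, and so lies outside $F_j$. Thus $a_s\ne a_{\mathbf 1}$.

Let $z=se^t$ with $t\in B$. Then $e^{-2kT}\le|z_i|\le e^{-T}$ and $|z_{i+1}|\le e^{-T}|z_i|$. If $a\ne a_s$ is optimal at $p_0$, then at $p(z)$ we have
$$r_a-r_{a_s}=\sum_iz_i\langle v_i,\ell_a-\ell_{a_s}\rangle.$$
The first nonzero term is positive and dominates for large $T$. So the sum is $\Omega(e^{-2kT})$, which exceeds $\varepsilon=e^{-(2k+1)T}$. Decisions that are not optimal at $p_0$ remain worse by a constant. ∎

**Lemma A.2 (Smoothing).** *Let $(L,\psi)$ be $\varepsilon$-calibrated. Let $\mathcal P$ be a compact set of full-support distributions with margin at least $\varepsilon$. There is a loss $\tilde L$, smooth and strongly convex in $u$ for each $\mathbf y\in\mathcal Y^K$, such that on $\mathcal P$ the minimizer $u(p)$ of $\tilde L_p$ is continuous and $\psi(u(p))=a^*(p)$.*

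*Proof.* The decision $a^*$ is locally constant on $\mathcal P$. If $\theta^{-1}p\le p'\le\theta p$ entrywise, then $\theta^{-K}L_p\le L_{p'}\le\theta^KL_p$, because $L\ge0$. So both sides of (1) are continuous on $\mathcal P$, and their difference is at least some $3\delta>0$. By compactness, there is a finite set $E\subset\mathbb R^d$ that contains a $\delta$-minimizer of $L_p$ for each $p\in\mathcal P$.

Convolve $L(\cdot,\mathbf y)$ with a symmetric mollifier of width $\gamma$, and add $\gamma\|u\|^2$. The result satisfies $\tilde L\ge L$ by Jensen's inequality. For small $\gamma$, it also satisfies $\tilde L\le L+\delta$ on $E$. Hence
$$L_p(u(p))\le\tilde L_p(u(p))\le\inf L_p+2\delta,$$
which forces $\psi(u(p))=a^*(p)$. Continuity follows from the implicit function theorem. ∎

**Lemma A.3 (Parity).** *Let $\Omega\subset\mathbb R^d$ be a finite union of closed grid cubes, and let $\mathbb T$ be the unit torus in $\mathbb C^{d+1}$. Let $F:\Omega\times\mathbb T\to\mathbb C^d$ be continuous, with $F(u,\bar\theta)=\overline{F(u,\theta)}$ and with no zero on $\partial\Omega\times\mathbb T$. Then the Brouwer degrees at $0$ of the real maps $F(\cdot,s)$, for $s\in\{\pm1\}^{d+1}$, have an even sum.*

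*Proof.* Small uniform perturbations that keep the symmetry preserve the hypotheses and the degrees. By polynomial approximation followed by symmetrization, we may assume that $F$ is smooth. Consider the symmetric perturbations
$$F_{c,A}=F+c+\mathrm i\,A\operatorname{Im}\theta,\qquad c\in\mathbb R^d,\quad A\in\mathbb R^{d\times(d+1)}.$$
We claim that $0$ is a regular value of $F_{c,A}$ for almost every small $(c,A)$.

Where $\operatorname{Im}\theta\ne0$, the derivative in $(c,A)$ is onto $\mathbb C^d$. The claim holds there by the parametric form of Sard's theorem.

Now consider $\theta=s\in\{\pm1\}^{d+1}$. For almost every $c$, each real map $F(\cdot,s)+c$ has finitely many zeros, all nondegenerate. At such a zero, the derivative in $u$ is real and invertible. By symmetry, the derivative in the angles of $\theta$ is $\mathrm i\,(A_0+A\operatorname{diag}(s))$, for a real matrix $A_0$ that does not depend on $A$. This has rank $d$ for almost every $A$. The claim follows by Fubini's theorem.

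For such $(c,A)$, the zero set is a compact manifold without boundary, of dimension $d+(d+1)-2d=1$. It is therefore a finite union of circles. The involution $(u,\theta)\mapsto(u,\bar\theta)$ acts on it, and its fixed points are the finitely many real zeros above. An involution of a circle with finitely many fixed points has zero or two of them. So the number of real zeros is even. Modulo $2$, this number is the sum of the degrees. ∎

## B Proofs of the main results

### Proof of Theorem 4.1

Each estimated linear factor has absolute value at most $2$. Thus $|\hat w_a|\le2^{K+\binom M2}\le4^K$, and $\|\bar Y\|\le1$. With $\lambda=1/(M4^K)$, we have $\mu=\lambda\sum_aw_ac_a$.

Note that $N\ge0$ and $S(z)\ge N(|z|)\ge N(0)>0$. So $I=N/S$ takes values in $[0,1]$, and $I(z)+I(-z)=1$.

For $z\in[\varepsilon,1]$, choose $j\le J$ with $2^{-j}\le z\le2^{1-j}$. The ratio $|2^{-j}-z|/(2^{-j}+z)$ is at most $\frac13$ for this index, and at most $1$ for all others. Hence $I(-z)\le N(-z)/N(z)\le9^{-h}$.

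Let $W=\prod_{\{b,b'\}}S(r_b-r_{b'})$. Then
$$w_a=W\prod_{b\ne a}I(r_b-r_a),\qquad W\ge N(0)^{\binom M2}=2^{-JK/2}.$$
Suppose $\Delta(p)\ge\varepsilon$. Every factor $I$ in $w_{a^*}$ is at least $1-9^{-h}$. Every other $w_a$ has a factor $I(r_{a^*}-r_a)\le9^{-h}$. Since $M9^{-h}\le\rho/4\le\frac14$,
$$w_{a^*}\ge\tfrac34W,\qquad\sum_{a\ne a^*}w_a\le\tfrac\rho4W\le\tfrac\rho3w_{a^*}.$$
So $\mu/(\lambda w_{a^*})$ is within $\rho/3$ of $c_{a^*}$. By scale invariance, $\psi(u)\ne a^*$ implies
$$\|u-\mu\|\ge\tfrac23\rho\lambda w_{a^*}\ge\tfrac12\rho\lambda\,2^{-JK/2}=C^{-1/2}.$$

As $L_p(u)-\inf L_p=\|u-\mu\|^2$, this proves calibration. The conditional excess task risk is at most $1$, so it is bounded by $\mathbb 1[\Delta(p)<\varepsilon]+C\|u-\mu\|^2$. Taking expectations over $X$ gives (4). ∎

### Proof of Theorem 5.1

Apply Lemma A.1 with $k=d+1$. The mean $\mu(z)$ under $p(z)$ is a polynomial map of degree at most $K$.

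For each $s\ne\mathbf 1$, choose an affine function $H_s$ with unit gradient that is nonnegative on $\psi^{-1}(a_{\mathbf 1})$ and nonpositive on $\psi^{-1}(a_s)$. Both regions contain values of $\mu$, so $H_s$ vanishes somewhere in the unit ball. Hence $|H_s|\le2$ on that ball. Let $Q_s=H_s\circ\mu$. Calibration gives
$$Q_s(e^t)>0>Q_s(se^t)\qquad\text{for all }t\in B.\tag{5}$$

Say that $\sum_\beta q_\beta z^\beta$ has *dictator* $\beta$ at $t$ if
$$|q_\beta|e^{\langle\beta,t\rangle}>\sum_{\gamma\ne\beta}|q_\gamma|e^{\langle\gamma,t\rangle}.$$

**Step 1: at each $t\in B$, some $Q_s$ has no dictator.** Suppose otherwise. Polynomials with distinct dictators at $t$ are linearly independent, since their scaled coefficients on those monomials form a strictly diagonally dominant matrix. The constant $1$ has dictator $0$. It and all the $Q_s$ lie in the span of $1,\mu_1,\dots,\mu_d$. So at most $d$ distinct nonzero dictators occur.

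Since $k>d$, linear algebra over $\mathbb F_2$ gives $s\ne\mathbf 1$ with $s^\beta=1$ for all these dictators. Then $Q_s(e^t)$ and $Q_s(se^t)$ have the same sign, contradicting (5).

**Step 2: many kinks.** By Step 1, some $Q=Q_s=\sum_\beta q_\beta z^\beta$ has no dictator on at least a $2^{-k}$ fraction of $B$. Let
$$\varphi(t)=\max_\beta\big(\log|q_\beta|+\langle\beta,t\rangle\big).$$
Fix $R$, depending only on $k$, with $\sum_{0\ne v\in\mathbb Z^k}e^{-R\|v\|_\infty}<1$.

Suppose $\varphi$ is affine on each of the $k$ axis-parallel segments of half-length $R$ centered at $t$. A maximizer $\beta$ at $t$ is then a maximizer throughout these segments. Comparing at their endpoints gives
$$|q_\gamma|e^{\langle\gamma,t\rangle}\le e^{-R\|\gamma-\beta\|_\infty}\,|q_\beta|e^{\langle\beta,t\rangle}\qquad\text{for all }\gamma,$$
so $\beta$ is a dictator at $t$.

By Fubini's theorem, there is therefore an axis-parallel segment crossing $B$ with the following property. Its points within distance $R$ of a kink of $\varphi$, along the same line, have measure at least $2^{-k}T/k$. A maximal $1$-separated set of kinks inside the segment thus has size
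$$n\ge\frac{2^{-k}T/k-2R}{2R+2}=\Omega(T).$$
The slopes of $\varphi$ along the segment are integers in $[0,K]$, and they increase at each kink. Hence $K\ge n=\Omega(\log\frac1\varepsilon)$.

**Step 3: the constant.** Assume $K\le\varepsilon^{-1/(2d+3)}=e^T$. For complex $z$ with $\|z\|_\infty\le e^{-T}$, Lemma A.1(a) gives
$$|Q(z)|\le2\|p(z)\|_1^K\le2\big(1+\tfrac1{2K}\big)^K<4.$$
By Cauchy's estimate, $\varphi\le\log4$ on $B$.

The slope after the $j$-th chosen kink is at least $j$, so $\varphi$ rises by at least $\binom n2$ along the segment. At its lower end $t$,
$$0<Q(e^t)\le4(K+1)^ke^{-\binom n2}=e^{-\Omega(T^2)}.$$
Some $u$ within distance $2Q(e^t)$ of $\mu(e^t)$ has $H_s(u)<0$, and hence $\psi(u)\ne a_{\mathbf 1}$. Take a single instance with label distribution $p(e^t)$, and the scorer $f=u$. Then (4) gives $\varepsilon\le4C\,Q(e^t)^2$, so $C\ge e^{\Omega(T^2)}$. ∎

### Proof of Theorem 5.3

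Take an $\varepsilon$-calibrated surrogate. Apply Lemma A.1 with $k=d+1$, and then Lemma A.2 to the distributions $p(se^t)$. Write $u(z)=u(p(z))$, and define
$$g(u,z)=\sum_{\mathbf y\in\mathcal Y^K}\nabla_u\tilde L(u,\mathbf y)\prod_{j=1}^Kp(z)_{y_j}.$$
Each coordinate of $g$ is a polynomial in $z\in\mathbb C^k$ of degree at most $K$. Its coefficients are real and continuous in $u$. For $z=se^t$ with $t\in B$, we have $g(u,z)=0$ exactly when $u=u(z)$.

Let $D=(K+1)^d$. We derive a contradiction from
$$T^2\ge28\cdot3^dk^2D^2.\tag{6}$$

**Step 1: isolate one orthant.** Let
$$U=\{u(e^t):t\in B\},\qquad V=\{u(se^t):t\in B,\ s\ne\mathbf 1\}.$$
These sets are compact. They are disjoint because they decode differently. Let $\Omega$ be the union of all closed cubes of a fine grid that meet $U$. Then $U\subset\operatorname{int}\Omega$ and $V\cap\Omega=\emptyset$. So $g$ has no zero on the compact set
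$$\{(u,e^t):u\in\partial\Omega,\ t\in B\}\ \cup\ \{(u,se^t):u\in\Omega,\ t\in B,\ s\ne\mathbf 1\}.$$
Put $G_i=g_i+\gamma z_i^{K+1}$ for $i\le d$, with $\gamma>0$ so small that $\|G-g\|<\|g\|$ on this set.

We claim that for every continuous $\tau:\Omega\to B$,
$$\text{the degree of }u\mapsto G\big(u,se^{\tau(u)}\big)\text{ is }1\text{ if }s=\mathbf 1,\text{ and }0\text{ otherwise.}\tag{7}$$
For $s\ne\mathbf 1$, the map has no zero. For $s=\mathbf 1$, deform $\tau$ linearly to a constant $t_0\in B$, and then deform $G$ linearly to $g$. No zero appears on $\partial\Omega$. The final map $g(\cdot,e^{t_0})$ has a single zero, which lies in $\operatorname{int}\Omega$ and has a positive definite Jacobian.

**Step 2: the complex zeros are thin.** Let $Z(u)=\{z\in\mathbb C^k:G(u,z)=0\}$. For fixed $z_k$, the equations express each $z_i^{K+1}$, $i\le d$, as a polynomial of smaller total degree. The quotient ring is then finite-dimensional, so there are finitely many solutions. Hence $\dim Z(u)\le1$.

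By Bézout's inequality, the degrees of the components of $Z(u)$ sum to at most $D$. The projection of a component to two coordinates lies in a plane curve of no larger degree. So the projection of $Z(u)$ lies in a plane curve of degree at most $D$. By the area bound, for $i<j$ the compact set
$$Z_{ij}(u)=\{(\log|z_i|,\log|z_j|):z\in Z(u),\ \operatorname{Log}z\in B\}$$
has an open neighborhood of area less than $5D^2$. This neighborhood also contains $Z_{ij}(u')$ for all $u'\in\Omega$ near $u$, because the zeros of $G$ in $\Omega\times\operatorname{Log}^{-1}(B)$ form a compact set.

Refine the grid on $\Omega$, and split each cube into $d!$ simplices in the standard way. Each vertex shares a simplex with at most $3^d$ vertices, itself included. By the Lebesgue number lemma, a fine enough refinement has the following property. For each vertex $v$ and each $i<j$, there is an open set $O_{ij}(v)$ of area less than $5D^2$ that contains $Z_{ij}(u)$ for every $u$ in every simplex containing $v$.

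**Step 3: avoid the zeros continuously.** For each vertex $v$, draw $\tau(v)$ independently and uniformly from $B$. For $i<j$ and each ordered pair $(v,v')$ of vertices sharing a simplex, with $v=v'$ allowed, consider the event
$$\big(\tau_i(v),\tau_j(v')\big)\in O_{ij}(v).$$
It has probability at most $5D^2/T^2$. It shares a vertex with at most $2\cdot3^dk^2$ such events, and is mutually independent of the rest. By (6) and the local lemma, we can fix values $\tau(v)$ for which none of the events occurs.

We extend $\tau$ to $\Omega$. Fix a total order on the vertices. Let $u$ lie in a simplex with vertices $v_0<\dots<v_r$, and have barycentric coordinates $\lambda_0,\dots,\lambda_r$. Cut $[0,1]$ into consecutive intervals of these lengths, and let $v(x)$ be the vertex whose interval contains $x$. Set
$$\tau_i(u)=k\int_{(i-1)/k}^{i/k}\tau_i(v(x))\,dx.$$
These definitions agree on common faces, and give a continuous map $\tau:\Omega\to B$.

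A point $u\in\partial\Omega$ lies in a simplex with $r\le d-1=k-2$, so there are at most $k-2$ cut points. At least two of the $k$ integration intervals, say with indices $i<j$, have no cut point in their interior. Therefore, for some vertices $v,v'$ of the simplex,
$$\big(\tau_i(u),\tau_j(u)\big)=\big(\tau_i(v),\tau_j(v')\big)\notin O_{ij}(v)\supseteq Z_{ij}(u).$$
So $G(u,z)\ne0$ whenever $u\in\partial\Omega$ and $\operatorname{Log}z=\tau(u)$.

**Step 4: parity.** The map $F(u,\theta)=G(u,\theta e^{\tau(u)})$ satisfies the hypotheses of Lemma A.3. So the degrees in (7) have an even sum. But their sum is $1$, and hence (6) is false.

Since $T=\log(1/\varepsilon)/(2d+3)$ and $(d+1)(2d+3)\le10^d$, we conclude that
$$(K+1)^d>\frac{\log(1/\varepsilon)}{\sqrt{28}\;3^{d/2}\,10^d}\ge\frac{\log(1/\varepsilon)}{100^d}.\qquad∎$$

### Proof of Proposition 5.4

Write $d=2n-1$. Split the $2n$ bits, with values $\pm1$, into two blocks of size $n$. Let $x,x'\in[-1,1]^n$ be their means. At margin $\varepsilon$, all means have absolute value at least $\varepsilon$, and the optimal decision is their sign vector.

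Let $b$ be the least positive odd integer with $b^{n-1}\ge10\log\frac1\varepsilon$. Set $K=b+1=O(\log^{2/(d-1)}\frac1\varepsilon)$.

**Statistics that determine the decision.** For $1\le j<n$, let $z_j=x_j^b\,x_{j+1}$, and define $z'_j$ likewise. A product of one bit from each of the $K$ labels estimates each of these without bias. Let $\hat z(\mathbf y)\in\mathbb R^{2n-2}$ collect the estimates.

Put $\omega(z)=\prod_{j=1}^{n-1}|z_j|^{(-b)^{-j}}$. The product telescopes, giving
$$\omega(z)\,x_1=\operatorname{sign}(x_1)\,|x_n|^{(-b)^{1-n}}.$$
By the choice of $b$, this is within $0.11$ of $\operatorname{sign}(x_1)$. Hence
$$\xi=\omega(z)\,x_1+2\,\omega(z')\,x_1'$$
is within $\frac13$ of $\operatorname{sign}(x_1)+2\operatorname{sign}(x'_1)$. Rounding $\xi$ to $\{\pm1,\pm3\}$ reveals the first sign of each block. Since $b$ is odd, the signs of $z$ and $z'$ then reveal all the others.

**A convex loss for these statistics.** Replace $\omega$ by a smooth, compactly supported function that agrees with it on $\{z:\varepsilon^{b+1}\le|z_j|\le1\text{ for all }j\}$. Let $\sigma,\sigma'$ be the first bits of the two blocks of the first label. For $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{n-1}\times\mathbb R^{n-1}$, set
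$$f_{\mathbf y}(\zeta)=\delta\big(\omega(\zeta_1)\,\sigma+2\,\omega(\zeta_2)\,\sigma'\big),$$
with $\delta>0$ so small that $|f_{\mathbf y}|\le\frac12$. For $u=(\zeta,v)\in\mathbb R^d$, define
$$L(u,\mathbf y)=\Lambda\|\zeta-\hat z(\mathbf y)\|^2+\big(v^2-2f_{\mathbf y}(\zeta)\sin v+1\big)\ \ge\ 0.$$
The second summand has bounded second derivatives, and its second derivative in $v$ is at least $1$. So $L$ is strongly convex for large $\Lambda$.

At the minimizer of $L_p$, the first-order conditions give $\zeta=(z,z')+O(1/\Lambda)$ and $v=\mathbb Ef_{\mathbf Y}(\zeta)\cos v$. Thus $|v|\le\frac12$ and
$$\frac v{\delta\cos v}=\xi+O(1/\Lambda).$$
Here $\varepsilon$ is fixed, and the error terms are uniform over $p$ of margin at least $\varepsilon$.

Decode from the rounded value of $v/(\delta\cos v)$ and the signs of $\zeta$, and arbitrarily where these are undefined. For large $\Lambda$, the decoder is correct on a neighborhood of each minimizer. Strong convexity then gives (1). ∎

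### Proof of Proposition 5.5

We may assume $K\le\varepsilon^{-1/3}$. Use $p(z)$ from the proof of Lemma A.1 with $k=2$. The polygon $F$ has at least three vertices. For small $z$, three corresponding decisions $a_1,a_2,a_3$ are optimal on closed convex cones $C_1,C_2,C_3\subset\mathbb R^2$ with nonempty interiors.

Fix a small constant $c>0$ and sufficiently long vectors $q_i\in\operatorname{int}C_i$. For small $\varepsilon$, the decision $a_i$ is optimal with margin at least $\varepsilon$ on
$$E_i=\varepsilon q_i+\{z\in C_i:\|z\|_\infty\le c/K\}.$$
Moreover, $\|z\|_\infty\le1/K$ on $E_i$.

Apply Lemma A.2 to these distributions, and define $u(z)$ and $g$ as in the proof of Theorem 5.3. The sets $u(E_i)$ are disjoint compact intervals. After relabeling, there are numbers $\alpha,\beta$ with $u(E_1)<\alpha<u(E_2)<\beta<u(E_3)$.

Let $Q(z)=g(\alpha,z)$ and $P(z)=g(\beta,z)-g(\alpha,z)$. By strong convexity, $P$ is the expectation of a positive function of the labels. Rescale the loss so that $P(0)=1$. Lemma A.1(a) then gives $\frac12\le P\le2$ on each $E_i$. Since $g(\cdot,z)$ is increasing and vanishes at $u(z)$,
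$$Q>0\text{ on }E_1,\qquad-2<Q<0\text{ on }E_2,\qquad Q<-\tfrac12\text{ on }E_3.$$

The set $E_2$ contains a fixed parallelogram scaled by $1/K$, with a corner at $\varepsilon q_2$. Choose affine coordinates in which this parallelogram is the unit square and this corner is the origin. By repeated use of Markov's inequality, each partial derivative of $Q$ of order $j$ at the origin has absolute value at most $2(2K^2)^j$.

The points $\varepsilon q_1$ and $\varepsilon q_3$ have coordinates $O(K\varepsilon)$. Taylor expansion at the origin gives
$$\tfrac12<Q(\varepsilon q_1)-Q(\varepsilon q_3)\le4\big(e^{O(K^3\varepsilon)}-1\big).$$
Hence $K^3\varepsilon=\Omega(1)$. ∎
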